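\documentclass[aps,amsmath,amssymb]{revtex4}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\bE{{\bf E}}\def\bL{{\bf L}}\def\bC{{\bf C}}\def\bv{{\bf e}}
\def\sM{{\sf M}}\def\sV{{\sf V}}\def\sG{{\sf G}}
\def\cL{{\mathcal L}}\def\cA{{\mathcal A}}\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}\def\cE{{\mathcal E}}\def\cF{{\mathcal F}}
\def\cN{{\mathcal N}}\def\cW{{\mathcal W}}
\def\eps{\varepsilon}
\def\Re{\mathop{\rm Re}}\def\Im{\mathop{\rm Im}}

\begin{document}
\title{Swimming waves and their phase lag in a free-ended lamprey cord of weakly damped segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear circuit of the lamprey central pattern generator in a cord with free ends whose segments do not oscillate alone. We assume odd activation functions, weak damping, weak dependence of frequency on amplitude, and weak finite-range coupling that is biased tailwards and nearly in phase. We prove that every cord above a threshold length then carries a stable wave, with no smallness condition depending on the length. Away from the ends, the phase lag per segment is the same for all lengths, and we obtain it to leading order from the connection strengths. The wave can run opposite to the direction predicted with periodic boundaries. In suitable circuits, gain control holds the lag nearly fixed while the frequency changes by any prescribed factor. For a class of nearest-neighbour cords with a less damped first segment, the wave attracts almost every small initial state.
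\end{abstract}
\maketitle

A lamprey swims by passing a wave of left-right alternating activity along about 100 spinal segments. The wave is produced by a central pattern generator (CPG) made of excitatory ($\bE$), lateral inhibitory ($\bL$) and crossed inhibitory ($\bC$) neurons. Each segment lags its rostral neighbour by about 1\% of a cycle, whatever the swimming frequency \cite{Wadden}. Pieces of cord as short as two or three segments can produce the rhythm \cite{Buchanan}. A theory should therefore explain how the connections fix the direction and the lag in a cord of any length.

Most analytical work describes each segment by the phase of an autonomous oscillator \cite{Cohen}. In that setting Kopell and Ermentrout showed that one end of the chain selects the lag \cite{KE}, and longer connections were treated in \cite{Multi}. Zhaoping, Lewis and Scarpetta \cite{ZLS} argued that a single segment is instead damped, so that it has no phase of its own and the rhythm emerges from coupling, as in Smale's pair of cells \cite{Smale}. They closed the cord into a ring and read the swimming direction from the fastest growing linear mode. Their treatment of nonlinear stability and of the body ends was heuristic. Networks without segmental oscillators have also been simulated \cite{Wadden,Wandler}.

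Related problems arise outside neuroscience. Drift makes an interval behave differently from a ring \cite{SS}, and the upstream boundary then selects the frequency of the complex Ginzburg--Landau equation \cite{Global}. For that equation on the line, with nearly equal dispersion coefficients, quenched fronts are known to exist and to be spectrally stable near onset \cite{Goh}. The nonlinear states of its nonreciprocal lattice version have been explored numerically \cite{Belyansky}, and there are stability theorems for one-way chains driven by a given rhythm \cite{Feed}. These results do not cover a cord of damped segments. Such a cord needs coupling in both directions to oscillate, and if three segments oscillate then a hundred are far past the first Hopf bifurcation. The usual reduction to amplitude equations \cite{HI} holds the number of segments fixed.

We treat the nonlinear circuit of \cite{ZLS} with free ends, for weak damping and weak, nearly in-phase coupling, and prove existence and stability of the swimming wave for all lengths above threshold at once. The lag is the difference between an average over a random walk confined near the head and the corresponding bulk value. We use this formula to correct the rule for the swimming direction and to show how the lag can be decoupled from the frequency. Under further conditions we also identify large sets of initial states that lead to the wave.

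Let $X_n\in{\mathbb R}^6$, with $n=1,\dots,N$ counted from the head, list the potentials of the $\bE$, $\bL$ and $\bC$ populations on the two sides. They are measured from a rest state maintained by tonic input. The model is
\be
\dot X_n=-X_n+\sM\, g(X_n)+\eps\sum_{m=1}^N\sV_{nm}\,g(X_m). \label{model}
\ee
It is left-right symmetric. The activation $g$ acts on components, and is smooth and odd with $g(x)=x-bx^3+O(x^5)$. The coefficient $b$ depends on the cell type, and the gains are absorbed into the connection matrices. We take $\sV_{nm}=\sV_{n-m}$, vanishing for $|n-m|>d$, so that $j=n-m>0$ labels a descending connection. To allow extra drive at the head, $\sV_{nn}$ may differ from $\sV_0$ for $n\le d$. If it does not, we call the cord uniform.

Suppose that $\sG=\sM-1$ has simple eigenvalues $\pm i\omega$, $\omega>0$, in the anti-phase mode, and that its other eigenvalues have negative real part. Let $\bv$ and $\bv^*$ be right and left eigenvectors for $i\omega$, with $\bv^*\bv=1$. Write $X_n=\sqrt\eps\,Y_n$ and $Y_n=2\Re(z_n\bv)+y_n$, with $y_n$ in the stable subspace of $\sG$. Put
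\[
\Gamma_{nm}=\bv^*\sV_{nm}\bv,\qquad \gamma=3\,\bv^*\sM\,(b|\bv|^2\bv),
\]
the last product being taken by components. We assume $\Re\gamma>0$, and scale $\bv$ so that $\gamma=1+i\beta$. Formally, $\dot z=i\omega z+\eps(\Gamma z-\gamma|z|^2z)$.

The real part of $\Gamma$ feeds or damps oscillation, and its imaginary part shifts phase. Since the observed lag is small, we take $\Gamma$ near a real matrix $S$, with $S_{nm}=s_{n-m}\ge0$ for $n\neq m$ and $S_{nn}=-\delta_n<0$. Here $s_j=0$ for $|j|>d$, and $\delta_n=\delta$ for $n>d$. Let $\hat s(\lambda)=\sum_{j\ne0}s_je^{-\lambda j}$. Let $\Lambda_N$ be the largest real eigenvalue of $S$ on $N$ segments, which increases with $N$. We assume
\be
s_{\pm1}>0,\qquad v\equiv\sum_j js_j>0,\qquad \bar r^2\equiv\hat s(0)-\delta>0,\qquad \Lambda_N>0\ \text{ for some }N. \label{hyp}
\ee
Thus the coupling is descending on balance, it outweighs the damping in the bulk, and some length of cord is unstable. The least such length is denoted $N_*$, and $N_*\ge2$.

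We show below that for $N\ge N_*$ the equation $(Sr)_n=r_n^3$ has a unique positive solution. It defines a random walk on the segments, with jump rates and generator
\[
a_{nm}=S_{nm}r_m/r_n\quad(m\ne n),\qquad (\cL f)_n=\sum_{m\ne n}a_{nm}(f_m-f_n).
\]
Let $\pi$ be its stationary distribution, and write $\pi(f)=\sum\pi_nf_n$. Both $r$ and $\pi$ have limits as $N\to\infty$. Finally let $q_{nm}=\Im\Gamma_{nm}-\beta S_{nm}$, with bulk values $q_{n-m}$.

\medskip
\noindent{\bf Theorem.} {\it Fix $S$ satisfying (\ref{hyp}), and fix $\rho\ge2$. There are positive constants $\eta_0,\kappa,C,M$ with the following property. Suppose that
\be
|\Gamma_{nm}-S_{nm}|\le\eta,\qquad|\beta|\le\eta,\qquad 0<\eta\le\eta_0 . \label{near}
\ee
Then there is $\eps_0>0$, depending on $\eta$ and the circuit but not on $N$, such that for $0<\eps<\eps_0$ an isolated segment is damped and the following hold for every $N\ge N_*$.

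{\rm(a)} Eq.~(\ref{model}) has an anti-phase periodic solution, the wave, with
\[
z_n=r_ne^{i(\Omega t+\phi_n)}(1+O(\eta)),\qquad y_n=O(\eta),\qquad\Omega=\omega+O(\eps\eta).
\]
It is orbitally asymptotically stable in ${\mathbb R}^{6N}$, with exponential rate at least $\kappa\eps$.

{\rm(b)} There is a number $k$, independent of $N$, such that
\be
|\phi_n-\phi_{n+1}-k|\le C\eta\,\sigma_n,\qquad \sigma_n\equiv e^{-\kappa n}+e^{-\kappa(N-n)}. \label{flat}
\ee
With $r$ and $\pi$ taken at $N=\infty$,
\be
vk=\sum_{n,m\ge1}\pi_n\,q_{nm}\frac{r_m}{r_n}-\sum_jq_j+O(\eta^2). \label{lag}
\ee

{\rm(c)} Let $s_\downarrow=\sum_{j>0}s_j$, and suppose that for some $\lambda>0$
\be
\hat s(\lambda)<\delta+\tfrac34\max(s_\downarrow-\delta,0). \label{strong}
\ee
Then the wave attracts every state that has $|z_n|\le\rho r_n$ and $|y_n|\le\rho$ for all $n$, and $\Re(e^{-i\alpha}z_n)\ge r_n/\rho$ for some real $\alpha$ and all $n\le M$.

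{\rm(d)} Suppose that $d=1$ and $2\sqrt{s_1s_{-1}}<\delta$. Then there is $a_0>0$, independent of $N$ and $\eps$, such that the wave attracts Lebesgue-almost every state with $\max|X_n|\le a_0$. The remaining ones tend to rest.}
\medskip

Swimming is forward if $k>0$ and backward if $k<0$. In (c) the phases behind segment $M$ are arbitrary. In particular, long forward and long backward waves both relax to the same rhythm, so the hysteresis between them found on the ring \cite{ZLS} is absent. An example of (c) is the uniform cord with $d=1$, $s_1=9$, $s_{-1}=1$ and $\delta=4$, for which $N_*=3$. Case (d) forces $\delta_1<\delta$. An example has the same $s_{\pm1}$ with $\delta=8$ and $\delta_1=1$, and then $N_*=2$.

Before giving the proof, we express (\ref{lag}) through the neural connections of a uniform cord. It becomes
\be
vk=\sum_{j\ne0}q_j(\chi_j-1)+O(\eta^2),\qquad \chi_j=\sum_{n\ge1}\pi_n\frac{r_{n-j}}{r_n}, \label{lag2}
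\ee
with $r_n=0$ for $n\le0$. The stationary walk has no mean displacement, and $Sr=r^3$, so
\be
\sum_{j\neq0} js_j\chi_j=0,\qquad\sum_{j\ne0}s_j\chi_j=\delta+\pi(r^2)<\delta+\bar r^2. \label{chi}
\ee
For the inequality, the comparison principle below gives $r\le\bar r$, and $r_1<\bar r$ because segment 1 has no descending input.

In the notation of \cite{ZLS}, ${\sf J},{\sf W},{\sf Q}$ are the connections from $\bE$ to $\bE,\bL,\bC$. Likewise ${\sf K},{\sf A},{\sf B}$ are the crossed connections from $\bC$ to $\bE,\bL,\bC$, and ${\sf H}$ is the connection from $\bL$ to $\bC$. As in that paper, let ${\sf J}={\sf W}$ and ${\sf K}={\sf A}$, and let only the $\bC$ cells be nonlinear, with $b>0$. The anti-phase eigenvalue of a segment is then $-1+({\sf J}+{\sf B}+i\sqrt{\sf R})/2$, where ${\sf R}=4{\sf K}({\sf H}-{\sf Q})-({\sf B}-{\sf J})^2$. At $\eps=0$ we can therefore write
\[
{\sf J}=1-D,\qquad{\sf B}=1+D,\qquad{\sf K}({\sf H}-{\sf Q})=\omega^2+D^2 .
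\]
The left-right synchronous mode has trace $-2-2D$ and determinant $2D-\omega^2$. It is damped exactly when $\omega<2\theta$, where $\theta\equiv D/\omega$.

Let $\eps J_j$, $\eps B_j$, etc.\ be the added connections over a distance $j$. Let $l_j=K_j/{\sf K}+(H_j-Q_j)/({\sf H}-{\sf Q})$ be their relative contribution to the loop through $\bL$. Differentiating the eigenvalue gives
\[
\Gamma_j=\frac{J_j+B_j}2+\frac{iR_j}{8\omega},\qquad R_j=4(\omega^2+D^2)l_j-4D(B_j-J_j).
\]
Saturation reduces ${\sf B}$ and ${\sf K}$ in proportion, so $\gamma$ is a positive multiple of the same expression with $(J_j,B_j,l_j)=(0,1+D,1)$. Hence $\beta=(\omega-\theta)/(1+D)$.

It follows that {\it any} fixed profiles $J_j,B_j,l_j$ satisfy (\ref{near}) when $\theta$ is small, with $s_j=(J_j+B_j)/2$, $\delta=-(J_0+B_0)/2$ and $\eta=O(\theta)$. The rhythm is then slow compared with the membrane time constant. Provided $\delta>0$ and (\ref{hyp}) holds, eq.~(\ref{lag2}) gives
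\be
k=k_1\omega+k_2\frac D\omega+O(\theta^2),\qquad
k_1=\frac1{2v}\sum_{j}(l_j-J_j-B_j)(\chi_j-1),\qquad k_2=\frac1v\sum_jJ_j(\chi_j-1). \label{law}
\ee

The ring analysis predicts forward swimming when $\sum jR_j<0$ and backward swimming when $\sum jR_j>0$ \cite{ZLS}. With free ends this rule can fail. Take $J_j=s_j/2$, $B_j=3s_j/2$ and $l_j=s_j$ for $j\ne0$, so that all pathways share one descending profile. By (\ref{chi}) and (\ref{law}),
\[
\sum_j jR_j=4v\omega\,[\,\omega-\theta+O(\theta^3)],\qquad k=\frac{\bar r^2-\pi(r^2)}{2v}\,(\omega-\theta)+O(\theta^2).
\]
For any fixed ratio $\omega/\theta\neq1$ in $(0,2)$ and small $\theta$, the cord swims opposite to the ring prediction. Strengthening ${\sf H}$ and ${\sf Q}$ together raises $\omega/\theta$. This switches the ring from forward to backward, and the cord from backward to forward.

Eq.~(\ref{law}) also shows how the lag can be independent of frequency. Take ${\sf Q}=0$ and suppose $k_2\ne0$. Vary the three gains so that $D=\theta\omega$, with $\theta$ fixed and $\omega_{\min}\le\omega\le\theta^2$. This leaves $l_j$ unchanged and alters $J_j,B_j$ by $O(\theta^3)$, so $k=k_2\theta(1+O(\theta))$ throughout. The ratio $\theta^2/\omega_{\min}$ can be as large as we please, if $\eps$ is small enough. In the example with $N_*=3$, eq.~(\ref{chi}) gives $\chi_{-1}>2$, so the choice $J_{\pm1}=1$ makes this lag a forward one. Without intersegmental connections between $\bE$ cells, $k_2=0$ and the leading term of the lag is proportional to frequency.

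Finally, by (\ref{lag}), raising the intrinsic frequency of segment 1 by $\eps\xi$, with $\xi=O(\eta)$, changes the lag of the whole cord by $\pi_1\xi/v+O(\eta^2)$. This accounts, within the model, for the rostral control of direction proposed in \cite{Rostral}.

\medskip
We now prove the theorem. Positive constants $C$, $c$ and those in $O(\cdot)$ depend only on $S$ and $\rho$. A subscript $T$ allows dependence on a time $T$, and a subscript $*$ allows dependence on the circuit. No constant depends on $N$ or $\eps$. We choose $\eps$ last, so that every term $C_*\sqrt\eps$ is below $\eta^2$. This choice is uniform over compact families of circuits, as was used above. An isolated segment has critical eigenvalue $i\omega+\eps\Gamma_{nn}+O_*(\eps^2)$, and so is damped.

Since $v>0$, we can fix $\lambda>0$ with $\hat s(\lambda)<\hat s(0)$. In (c) we take the $\lambda$ of (\ref{strong}). In (d) we take $e^{2\lambda}=s_1/s_{-1}$, which satisfies (\ref{strong}). We write $\|f\|=\max_ne^{-\lambda n}|f_n|$.

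First, we control the amplitudes. A small multiple of the Perron vector of $S$ is a subsolution ($Sx\ge x^3$), and the constant $\hat s(0)^{1/2}$ is a supersolution. Monotone iteration gives a positive solution $r$. Any positive subsolution $x$ lies below any positive supersolution $x'$. Indeed, at a site where $t=\max x/x'$ is attained, $t^3x'^3\le Sx\le tSx'\le tx'^3$, so $t\le1$. Hence $r$ is unique, bounded, and increasing in $N$. In particular $r_n\ge c$ for $n\le d$.

The vector $x_n=1-e^{-\lambda(N+1-n)}$ satisfies $(Sx)_n\ge\bar r^2x_n$ for $n>d$, because $\hat s(\lambda)<\hat s(0)$ and the terms omitted beyond the tail are not positive. If $\min r/x$ is attained at some $n>d$, it follows that $r_n\ge\bar r$ there. Wherever the minimum is attained, we conclude that $r\ge c$ at all sites.

Let $r'$ be another positive vector solving the equation at site $n$, and put $\xi=(r'-r)/r$. Then
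\[
\sum_{m\ne n}a_{nm}\xi_m=(\delta_n+r_n^2+r_nr_n'+r_n'^2)\,\xi_n,\qquad\sum_{m\ne n}a_{nm}=\delta_n+r_n^2 .
\]
If $r'_n\ge c$, this gives $|\xi_n|\le(1-c)\max_{|m-n|\le d}|\xi_m|$. Take for $r'$ the constant $\bar r$, and then the solution on $N+1$ segments. For small $\kappa$, iteration gives
\be
|r_n-\bar r|\le C\sigma_n,\qquad|r_n^{(N+1)}-r_n^{(N)}|\le Ce^{-\kappa(N-n)}. \label{profile}
\ee

Next, we show that the walk is confined near the head. Its rates are at most $C$, and its nearest-neighbour rates are at least $c$. Define $h$ by $h_1=1$ and
\[
h_{n+1}-h_n=h'_n\equiv e^{\lambda n}A^{(n_0-n)_+-(n-N+n_0)_+},
\]
where first $A$ and then $n_0$ are chosen large. Then $ce^{\lambda n}\le h_n,h_n'\le Ce^{\lambda n}$. If $n\ge2$ and either $n\le n_0$ or $n>N-n_0$, the $d$ increments from $h'_n$ onwards are at most $e^{\lambda d}h'_{n-1}/A$. The jump to $n-1$ therefore dominates, and $(\cL h)_n\le-ch_n$. If $n_0<n\le N-n_0$, we use that the exponent of $A$ is non-increasing:
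\[
(\cL h)_n\le\frac{h_n'}{e^\lambda-1}\sum_ma_{nm}(e^{\lambda(m-n)}-1).
\]
By (\ref{profile}) the sum is close to $\hat s(\lambda)-\hat s(0)<0$. Thus
\be
(\cL h)_n\le-ch_n\quad(n\ge2),\qquad(\cL h)_1\le C. \label{drift}
\ee

Since $\pi(\cL h)=0$, we get $1\le\pi(h)\le C\pi_1\le C$. The balance equations then give $\pi_n\ge c^n$. By tightness, $\pi$ converges as $N\to\infty$ to the unique stationary distribution of the half-line walk.

We use Harris' theorem in the following form \cite{HM}. Suppose that a Markov matrix $P$ and a function $h\ge1$ satisfy $Ph\le\gamma_0h+K_0$, with $\gamma_0<1$. Suppose also that $P_{n1}\ge\alpha_0>0$ whenever $h_n\le h_0$, for some $h_0>2K_0/(1-\gamma_0)$. Then $P^tf\to\pi(f)$ geometrically in the norm $\max|f|/h$, with constants depending only on $\gamma_0,K_0,\alpha_0,h_0$. By (\ref{drift}) this applies to $P=e^{\cL}$ uniformly in $N$, so
\be
\|e^{\tau\cL}f-\pi(f)\|\le Ce^{-c\tau}\|f\|. \label{mix}
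\ee

The phases of a wave grow along the cord, so we need an estimate for their differences $\psi_n=\phi_{n+1}-\phi_n$. Call a positive weight $w$ slow if $|\log(w_{n+1}/w_n)|\le\kappa$. For complex $f$, the equation
\be
(\cL-2r^2)u+i(\cL\phi-\nu)=f \label{lin}
\ee
determines real vectors $u,\psi$ and a real number $\nu=-\pi(\Im f)$ uniquely. We claim that if $\kappa\le\lambda$ is small enough, $w$ is slow and $|f_n|\le w_n$, then
\be
|u_n|\le Cw_n,\qquad|\nu|\le Cw_1,\qquad|\psi_n|\le C(w_n+|\nu|). \label{green}
\ee
The first bound follows by evaluating (\ref{lin}) where $|u|/w$ is largest. The second follows from $\pi(h)\le C$.

For the third, let $o_m$ be the oscillation of $\phi$ over the segments in $[m,m+d]$. Start the walk in this window, and stop it on first reaching a site $\le m$. By (\ref{drift}), the expected integral of $h$ up to that time is at most $Ch_m$. The expected integral of $|\cL\phi|$ is therefore at most $C(w_m+|\nu|)$. The walk stops in $[m-d,m]$, and it stops at $m$ itself with probability at least $c$. Dynkin's formula gives
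\[
o_m\le C(w_m+|\nu|)+(1-c)\,o_{\max(m-d,1)},\qquad o_1\le C(w_1+|\nu|).
\]
Iteration proves (\ref{green}) once $(1-c)e^{\kappa d}<1$.

To construct the wave, write (\ref{model}) as
\[
\dot Y_n=\sG Y_n+\eps F_n(Y),\qquad F_n=\sum_m\sV_{nm}Y_m-\sM\,(bY_n^3)+O_*(\eps).
\]
Each $F_n$ involves only sites within distance $d$, and the remainder is $O_*(\eps)$ in $C^2$ on bounded sets. For a $2\pi$-periodic function $P$, let $\langle P\rangle$ be the mean of $e^{-i\vartheta}\bv^*P(\vartheta)$. We look for
\[
Y_n=U_n(\Omega t+\phi_n),\qquad\Omega=\omega+\eps\nu,\qquad U_n(\vartheta)=2\Re(r_ne^{u_n+i\vartheta}\bv)+P_n(\vartheta),\qquad\langle P_n\rangle=0 .
\]
Let $\cF_n(\vartheta)$ be $F_n$ evaluated at $Y_m=U_m(\vartheta+\phi_m-\phi_n)$. On real functions with $\langle P\rangle=0$, the operator $\Omega\partial_\vartheta-\sG$ has a bounded inverse from $C^0$ to $C^1$, which is Lipschitz in $\Omega$ near $\omega$. The equations to solve are thus
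\be
P_n=\eps(\Omega\partial_\vartheta-\sG)^{-1}\big[\cF_n-2\Re(\langle\cF_n\rangle e^{i\vartheta}\bv)\big],\qquad i\nu=\langle\cF_n\rangle e^{-u_n}/r_n . \label{LS}
\ee
At $P=0$ and $\eps=0$, the last expression equals
\[
\sum_m\Gamma_{nm}\frac{r_m}{r_n}e^{u_m-u_n+i(\phi_m-\phi_n)}-(1+i\beta)r_n^2e^{2u_n}.
\]
Since $Sr=r^3$, the second equation of (\ref{LS}) is (\ref{lin}) with $f=-\cN$, where
\be
\cN_n=\sum_m(\Gamma_{nm}-S_{nm})\frac{r_m}{r_n}-i\beta r_n^2+O(\eta x+x^2)+O_*(\eps+\max|P|),\qquad x=\max(|u|,|\psi|). \label{rem}
\ee

Let $\cB$ be the set where $|u_n|,|\psi_n|,|\nu|\le x_0$, and where each $P_n$ has size and Lipschitz constant at most $\sqrt\eps$. Measure differences at site $n$ by
\[
\Delta_n=|\Delta u_n|+|\Delta\psi_n|+\eps^{-1/2}\max_\vartheta|\Delta P_n| .
\]
The set $\cB$ is complete for the distance $|\Delta\nu|+\max\Delta_n$. On $\cB$, consider $\cN_n$, and $\eps^{-1/2}$ times the right side of the equation for $P_n$. Both are Lipschitz with respect to $|\Delta\nu|+\max_{|m-n|\le d}\Delta_m$, with the small constant $\ell=C(x_0+\eta)+C_*\sqrt\eps$. Here the Lipschitz bound on $P$ controls the dependence on $\psi$.

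Choose $x_0$ small, and then $\eta\ll x_0$. By (\ref{green}) with constant weight, (\ref{LS}) defines a contraction of $\cB$ into itself. Its fixed point has $u,\psi,\nu=O(\eta)$, and $P=O_*(\eps)$ in $C^1$. Exchanging the two sides and changing sign commutes with the contraction, so the fixed point is exactly anti-phase. This proves existence in (a).

To compare different sites and lengths, suppose that another point of $\cB$ satisfies the two equations (\ref{LS}) with errors at most $\sqrt\eps\,w_n$ and $w_n$, where $w$ is slow. Subtract it from the fixed point, and let $K=\max_n\Delta_n/(w_n+|\Delta\nu|)$. Then (\ref{green}) gives $K\le C(1+\ell K)$, so $K\le C$. It also gives $|\Delta\nu|\le Cw_1+C\ell|\Delta\nu|$. Hence
\be
\Delta_n\le C(w_n+|\Delta\nu|),\qquad|\Delta\nu|\le Cw_1 . \label{local}
\ee

Apply this to the fixed point shifted by one segment, padded with zeros at the tail. Away from the ends, the equations at neighbouring sites differ only through $r$. All their terms, and the derivatives of those terms in $r$, are $O(\eta)$ in the scaling just used. So (\ref{profile}) allows $w=C\eta\sigma$, while $\Delta\nu=0$. We obtain $|\psi_{n+1}-\psi_n|\le C\eta\sigma_n$, and summing gives $|\psi_n-\psi_{\lfloor N/2\rfloor}|\le C\eta\sigma_n$.

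Apply (\ref{local}) next to the wave on $N+1$ segments, restricted to the first $N$, with $w_n=C\eta e^{-\kappa(N-n)}$. The central values $\psi_{\lfloor N/2\rfloor}$ for consecutive lengths then differ by $O(\eta e^{-\kappa N/2})$. They converge to a limit $-k$, and (\ref{flat}) follows.

By (\ref{rem}), the imaginary part of the equation for the wave is
\[
(\cL\phi)_n+\sum_mq_{nm}r_m/r_n=\nu+O(\eta^2).
\]
Averaging with $\pi$ removes the first term. At $n=\lfloor N/2\rfloor$, the left side instead tends to $vk+\sum q_j$ as $N\to\infty$. Equating the two values of $\nu$ gives (\ref{lag}) and completes (b).

To study stability, we describe any solution by $y_n$ and $Z_n=z_ne^{-i(\Omega t+\phi_n)}/r_n$, where a common constant may be added to the $\phi_n$. We compare $Z$, in the slow time $\tau=\eps t$, with solutions of
\be
Z'=\cL Z+r^2(1-|Z|^2)Z . \label{ref}
\ee
Let $\cD$ be the set where all $|Z_n|,|y_n|\le\rho$. Take two solutions $(Z,y)$ and $(Z+\Delta Z,y+\Delta y)$ of (\ref{model}) starting in $\cD$, at initial distance $\mu=\|\Delta Z\|+\|\Delta y\|$. Let $Z^0$ and $Z^0+\xi$ solve (\ref{ref}), with $\max|Z-Z^0|=O(\eta)$ and $\xi=\Delta Z$ initially. For any fixed $T$ and small enough $\eta,\eps$,
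\be
\begin{aligned}
&\max|Z-Z^0|\le C_T\eta,&&\|\Delta Z-\xi\|\le C_T\eta\mu&&(0\le\tau\le T),\\
&\max|y|\le\eta,&&\|\Delta y\|\le\eta\mu&&(1\le\tau\le T).
\end{aligned}\label{avg}
\ee

Indeed, the exact equations have the form $\dot y=\sG y+O_*(\eps)$ and $Z'=\Phi(Z)+\Psi(t,Z)+O_*(\eps+|y|)$. The polynomial field $\Phi$ has coefficients within $O(\eta)$ of those of (\ref{ref}). The field $\Psi$ is polynomial in $Z,\bar Z$ and periodic in $t$ with mean zero. The last remainder has Lipschitz constants $O_*(\eps+|y|)$ in $Z$ and $O_*(1)$ in $y$. All terms have range $d$, so on bounded sets these Lipschitz bounds hold in any exponentially weighted $\ell^p$ norm.

Variation of constants gives the second line of (\ref{avg}). It also shows that $\max|y|$ and $\|\Delta y\|/\mu$ have $\tau$-integrals $O_{*,T}(\eps)$. Integrating $\Psi$ by parts in $t$ shows that it contributes $O_{*,T}(\eps)$ to $Z$ and $O_{*,T}(\eps\mu)$ to $\Delta Z$. Gronwall's inequality gives the first line, and with it the boundedness needed to continue up to time $T$. Under (\ref{ref}), any excess of $\max|Z|$ over 1 decays exponentially. Repeated use of (\ref{avg}) therefore keeps the solution in $\cD$ for all $\tau\ge1$.

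Now let a state be at distance $\mu$ from the orbit of the wave. Apply (\ref{avg}) to it and to the nearest point of that orbit, with $Z^0\equiv1$. The linear part of the equation for $\xi$ is $\xi'=\cL\xi-2r^2\Re\xi$. Let $\xi^{\rm lin}$ be its solution, and put $\alpha=\pi(\Im\xi(0))=O(\mu)$. By (\ref{mix}) and the bound $|e^{\tau(\cL-2r^2)}f|\le e^{-c\tau}e^{\tau\cL}|f|$,
\be
\|\xi^{\rm lin}(\tau)-i\alpha\|\le Ce^{-c\tau}\mu . \label{lindecay}
\ee
The nonlinear terms are $O(|\xi_n|^2)$, and so change $\xi$ by at most $C_Te^{\lambda N}\mu^2$ in norm. For a large $T$ independent of $N$, and for $\mu\le c_Te^{-\lambda N}$, we get
\be
\|\xi(T)-i\alpha\|\le\mu/4 . \label{quarter}
\ee
Advancing the wave by the phase $\alpha$ changes its $Z$ by $i\alpha+O(\eta\mu+\mu^2)$, and its $y$ by $O(\eta\mu)$. By (\ref{avg}), the distance to the orbit is therefore halved in slow time $T$. Iteration completes (a).

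For (c), we first prove (\ref{quarter}) for all $\mu\le\mu_0$, with $\mu_0$ independent of $N$. Let $r_-$ be the limit, as $n_1\to\infty$, of the infimum of $r_n$ over all $N\ge n\ge n_1$. Keeping only descending inputs gives $r_-^3+\delta r_-\ge s_\downarrow r_-$, so $r_-^2\ge s_\downarrow-\delta$. By (\ref{strong}) there is a fixed $n_1$ such that $H_n=e^{\lambda n}/r_n$ satisfies
\be
(\cL+\tfrac14r^2)H\le(\hat s(\lambda)-\delta-\tfrac34r^2)H\le-cH\qquad(n>n_1). \label{barrier}
\ee
For complex numbers $Z$ and $\zeta$ with $|\zeta|=1$, the bound $|Z-\zeta|\le|Z|+1$ gives
\begin{align*}
\Re[(|Z|^2Z-\zeta)(\bar Z-\bar\zeta)]&=\tfrac12(|Z|^2+1)|Z-\zeta|^2+\tfrac12(|Z|^2-1)^2\\
&\ge(|Z|^2-|Z|+1)|Z-\zeta|^2\ge\tfrac34|Z-\zeta|^2 .
\end{align*}
Hence $w_n=|1+\xi_n-e^{i\alpha}|$ obeys $w'\le(\cL+\frac14r^2)w$, however large $\xi_n$ is.

With the weight $e^{-2\lambda n}$ in place of $e^{-\lambda n}$, the nonlinear terms have norm at most $C\|\xi\|^2\le C_T\mu^2$. So $|\xi_n-\xi_n^{\rm lin}|\le C_T\mu^2$ for $n\le n_1$, and (\ref{lindecay}) gives $w_n\le Ce^{-c\tau}\mu+C_T\mu^2$ there. By (\ref{barrier}) and comparison on $n>n_1$,
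\[
w_n\le(Ce^{-c\tau}\mu+C_T\mu^2)H_n
\]
at every site. This proves (\ref{quarter}) for $\mu\le\mu_0$. Thus the wave attracts all states of $\cD$ within distance $\mu_0$ of its orbit.

It remains to reach this neighbourhood. Consider a solution of (\ref{ref}) that starts with $|Z|\le\rho$ and $x\equiv\Re Z\ge1/(2\rho)$ at all sites. Put $G=r^2(1-|Z|^2)$, so that $G\ge-Ce^{-c\tau}$ and $x'=\cL x+Gx$. The minimum principle gives $x\ge c$ for all time. Since $\pi(x)$ is bounded and $\pi(x)'=\pi(Gx)$, we have $\int_0^\infty\pi(|G|)\,d\tau\le C$.

Within a time independent of $N$ there is therefore an interval, as long as we wish, on which this integral is as small as we wish. On it we use Duhamel's formula in $L^1(\pi)$, where $e^{\tau\cL}$ is a contraction, together with (\ref{mix}). At some time in the last unit of the interval, $Z$ is close in $L^1(\pi)$ to a constant and $\pi(|G|)$ is small. The constant thus has modulus near 1. As $Z$ is bounded and $\pi_n\ge c^n$, closeness in $L^1(\pi)$ implies closeness in $\|\cdot\|$. So $Z$ comes within $\mu_0/2$ of a unimodular constant at some $\tau\in[1,T]$, with $T$ independent of $N$.

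For a state as in (c), a suitable common phase gives $\Re Z_n\ge1/(2\rho)$ for $n\le M$, provided $\eta M$ is small. Replacing $Z_n$ by 1 for $n>M$ changes the solution of (\ref{ref}) by at most $C_Te^{-\lambda M}$ in norm. Choose $M$ large and then $\eta$ small. By (\ref{avg}) the true solution enters the $\mu_0$-neighbourhood, which proves (c).

For (d), we may take $\rho$ large. Suppose that $a=\sqrt\eps\max(|z_n|,|y_n|)$ lies between $K\sqrt\eps$ and a small constant depending only on the circuit. Rescale $X$ by $a$, and average as in (\ref{avg}) with $a^2$ in place of $\eps$. The averaged equation is $z'=-(1+i\beta)|z|^2z+O(K^{-2})$. For large $K$, depending only on $S$, the size $a$ is thus halved in a fixed rescaled time. Every solution with $\max|X_n|\le a_0$ therefore enters $\cD$, and it suffices to work there.

Detailed balance gives $\pi_n\propto r_n^2e^{-2\lambda n}$. We use the norm $\|\cdot\|_\pi$ of $L^2(\pi)$, for which (\ref{avg}) also holds and $\|f\|\le C\|f\|_\pi$. The operator $\cA=\cL+r^2=r^{-1}Sr$ is self-adjoint. It is unitarily equivalent to the tridiagonal matrix with entries $-\delta_n$ and $\sqrt{s_1s_{-1}}$. On vectors vanishing at site 1, its quadratic form is at most $\hat s(\lambda)-\delta<0$ times the squared norm. It therefore has one eigenvalue $\Lambda_N\ge\Lambda_{N_*}>0$, and all others are below $-c$. Let $f$ be the positive unit eigenvector. For $n\ge2$, the number $\sqrt{\pi_n}f_n$ is at most $\hat s(\lambda)/\delta$ times the larger of its neighbours, so $\pi_nf_n^2\le Ce^{-cn}$.

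Eq.~(\ref{ref}) is the gradient flow of
\[
\cE(Z)=-\tfrac12\pi(\bar Z\cA Z)+\tfrac14\pi(r^2|Z|^4).
\]
Let $Z\ne0$ be a bounded equilibrium, with $N$ finite or infinite. It is a null vector of $\cA-r^2|Z|^2$, which is negative definite on a subspace of codimension one. So zero is the simple top eigenvalue of this operator, and $Z=e^{i\alpha}|Z|$ with $|Z|>0$. Pairing the equation for $|Z|$ with $(|Z|-1)_+$ gives $|Z|\le1$. Pairing it with 1 then gives $|Z|\equiv1$. The equilibria are thus $0$ and the circle of unimodular constants.

The tails of $\pi$ are uniformly small. A diagonal subsequence argument therefore shows that a bounded $Z$ with small gradient is close to an equilibrium, uniformly in $N$. Also $\cE$ is bounded on $\cD$. Consequently every solution of (\ref{ref}) in $\cD$ comes within any given distance of $0$ or of the circle at some $\tau\in[1,T]$, with $T$ independent of $N$. By (\ref{avg}), the true solution either enters the $\mu_0$-neighbourhood of the wave, or comes as close to rest as we choose.

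Consider two solutions of (\ref{ref}) in $\cD$ whose norms are $O(\mu_1)$. Their difference obeys $\xi'=\cA\xi-\cW\xi$. Here $\cW_n$ is a non-negative symmetric real $2\times2$ matrix of norm at most $C\min(1,\mu_1^2e^{2\lambda n})$. By the decay of $\pi_nf_n^2$, both $\|\cW f\|_\pi$ and $\|\cW(if)\|_\pi$ tend to zero with $\mu_1$, uniformly in $N$. On the orthogonal complement of $f$ and $if$, the quadratic form of $\cA-\cW$ is below $-c\|\cdot\|_\pi^2$.

For two true solutions, let $x$ be the size of the component of $\Delta Z$ along $f$. Let $w$ be the norm of the rest of $\Delta Z$ plus $\|\Delta y\|_\pi$. Take as one step a whole number of periods lasting a slow time between 1 and 2. By (\ref{avg}), one step gives
\[
x_{\rm new}\ge(1+c)x-o(1)(x+w),\qquad w_{\rm new}\le(1-c)w+o(1)(x+w),
\]
where $o(1)\to0$ as $\mu_1,\eta\to0$. Fix a small $c_0$, and then take $\mu_1$ and $\eta$ small. The cone $w\le c_0x$ is invariant, and $x$ grows geometrically inside it. Outside it, $w$ decays geometrically.

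Compare with the rest state a solution that has come much closer to it than $\mu_1$. If it never enters the cone, it tends to rest. Otherwise, unless it is the rest state, it reaches a point of the cone with $\mu_1\le x\le C\mu_1$. There
\[
\cE\le[-\tfrac12\Lambda_{N_*}+Cc_0^2+o(1)]x^2\le-c\mu_1^2 .
\]
The solution of (\ref{ref}) from that point stays at distance at least $c\mu_1$ from $0$. It must therefore approach the circle in bounded time, and for small $\eta$ the true solution is captured by the wave.

Finally, consider the states whose iterates remain in $\cD$ and within $\mu_1$ of rest. The difference of two distinct such states cannot lie in the cone. They therefore lie on a Lipschitz graph of codimension two, which has measure zero. Every solution tending to rest reaches this graph, and flow maps are local diffeomorphisms. The initial states of such solutions thus form a null set. This proves (d) and the theorem.

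\medskip
In summary, weakly damped segments with weak, descending, nearly in-phase coupling produce a stable wave in every free-ended cord above a threshold length. Its lag is set at the head and does not depend on the length. In the lamprey circuit the lag obeys (\ref{law}), which can give the opposite direction to the ring calculation. When $k_2\ne0$, which requires intersegmental connections between $\bE$ cells, coordinated gain changes keep the lag nearly constant over a wide range of frequencies. The theorem does not cover strong damping or large phase shifts, and without (\ref{strong}) the basin we obtain shrinks with $N$. Whether almost every initial state of a uniform cord leads to the wave, for all lengths at once, remains open.

\end{document}
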